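\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tbR}{\tilde{\mathbf{R}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Convergence for Generalized Rate Metrics through Tangent Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Narasimhan, Cotter and Gupta (2019) for training a classifier whose objective or constraints are convex functions of its prediction rates. The original proof uses Fenchel conjugates, strong duality and the equilibrium of a non-zero-sum game, and treats objectives and constraints separately. We instead evaluate the Lagrangian at a multiplier read off from a tangent plane to the metric. The slack variables then cancel in every round, and one inequality gives the optimality and feasibility bounds for both problems. The algorithm, step sizes and convergence rates are unchanged, and strict convexity is not needed. Beyond elementary convexity, we use only the Azuma--Hoeffding inequality.
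\end{abstract}

\section{Introduction}

Classifiers are often judged by a non-linear function of their prediction rates. The G-mean is a standard choice when classes are imbalanced, and fairness requirements are often bounds on a divergence between the rates of two groups. Training for such goals is hard because a rate is an average of indicators and has no useful gradient.

Narasimhan, Cotter and Gupta (2019) \cite{NCG} proposed an optimizer that updates a model, slack variables standing in for the rates, and Lagrange multipliers. The model sees convex surrogates for the rates, while the multipliers see the true rates. Their main results say that this mismatch does not prevent convergence. Measured with the \emph{true} rates, the learned classifier competes with the best solution of the surrogate problem. After $T$ rounds the error is $\cO(T^{-1/2})$ without constraints and $\cO(T^{-1/4})$ with constraints.

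In this paper, we derive both results from two bounds on the Lagrangian of a single round. At the algorithm's own multiplier, we bound it from above by substituting the competitor's surrogate rates for the slacks. At a multiplier given by the slope of the metric at the final rates, we bound it from below by an expression that contains no slacks. The Lagrangian is affine in the multiplier, so what separates the two bounds is the sum that projected gradient steps are designed to keep small.

\subsection{Related work}

Agarwal et al.\ (2018) \cite{Agarwal} analyzed Lagrangian games for linear rate constraints, given a cost-sensitive oracle. Cotter et al.\ (2019) \cite{CJS} introduced the idea of giving surrogates to the model player alone, and proved convergence when the other player minimizes swap regret. The closest work to ours is \cite{NCG}, which showed that ordinary gradient steps suffice, even for non-linear metrics. The algorithms and Theorems \ref{thm:1}--\ref{thm:4} below are theirs, numbered as in their arXiv version. Chen et al.\ (2022) \cite{CWK} carried the equilibrium argument over to wide neural networks, with gradient steps on the slacks. Narasimhan et al.\ (2022) \cite{NRT} adapted the oracle-based algorithm to multiclass problems. We know of no later work that shortens the proof for the surrogate-based algorithm.

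Our ingredients have precedents. Comparing a Lagrangian directly with a feasible point is standard; see e.g.\ \cite{Agarwal}. So is linearizing a convex function of an average by means of a dual variable \cite{AD,AW}. The fact that an optimal multiplier is a gradient of the metric appears in \cite{NCG}, where it is deduced from duality and used to choose the radius of the multiplier set. Lemma \ref{lem:sgd} is the classical analysis of projected gradient steps \cite{Zinkevich}. Its auxiliary sequence, and the treatment of descent and ascent as one recursion, come from Nemirovski et al.\ (2009) \cite{NJLS}. Our contribution is to show that one explicit multiplier can replace both the duality arguments and the separate feasibility analysis in \cite{NCG}.

\section{Problem Setup and Contributions}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_Z$ for the Euclidean projection onto $Z$, $e_j$ for a standard basis vector, and $[J]=\{1,\dots,J\}$.

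Each model $\theta\in\Theta$ has a vector of rates $\bR(\theta)\in[0,1]^K$, such as its error rates on $K$ sub-populations. We assume nothing about $\bR$ except measurability. We also have a bounded loss $g:\Theta\to\R$ and a positive number $B_g\ge\sup g-\inf g$. For a non-negative loss one may take $B_g=\max g$, as \cite{NCG} does. A stochastic model is a distribution $\mu$ over $\Theta$, and we write $\bR(\mu)=\E_{\theta\sim\mu}[\bR(\theta)]$ and $g(\mu)=\E_{\theta\sim\mu}[g(\theta)]$.

\subsection{Rate Metrics as Objective and Constraints}

The metrics are defined on a common convex domain $\Xi\subseteq\R^K$ that contains $[0,1]^K$, for example $\Xi=\R_+^K$.

\begin{defn}
A function $h:\Xi\to\R$ is \emph{$L$-regular} if it is convex, non-decreasing in each argument, and $L$-Lipschitz on $[0,1]^K$ for the $\ell_\infty$-norm.
\end{defn}

These are the assumptions of \cite{NCG} without strict convexity. Given an $L_0$-regular $\psi$ and $L$-regular $\phi^1,\dots,\phi^J$, consider
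\begin{equation}
\min_{\theta\in\Theta}\ g(\theta)+\psi(\bR(\theta))
\quad\text{s.t.}\quad \phi^j(\bR(\theta))\le0,\ \ \forall j\in[J].
\tag{P}\label{eq:P}
\end{equation}
The two convex problems of \cite{NCG} are special cases:
\begin{itemize}
\item[(P1)] \emph{Metric objective:} $g=0$, $J=0$ and $L_0=L$.
\item[(P2)] \emph{Metric constraints:} $\psi=0$ and $L_0=0$.
\end{itemize}

\subsection{Our Contributions}

The proofs of the two main theorems in \cite{NCG} use four appendix lemmas, two theorems on coarse-correlated equilibria, and a high-probability regret bound taken from \cite{CJS}. Table \ref{tab:compare} shows what replaces them.
\begin{itemize}
\item We prove both main results, Theorems \ref{thm:2} and \ref{thm:4}, from one inequality (Theorem \ref{thm:general}). It needs no conjugate, minimax theorem or dual optimum, and no bound on how well the slacks track the rates. Appendix \ref{app:main} contains the whole proof, including the stochastic part.
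\item We recover the oracle-based results, Theorems \ref{thm:1} and \ref{thm:3}, by changing one display (Appendix \ref{app:oracle}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The two proofs of Theorems \ref{thm:2} and \ref{thm:4}.}
\label{tab:compare}
\vspace{5pt}
\begin{tabular}{p{0.2\textwidth}p{0.46\textwidth}p{0.25\textwidth}}
\toprule
\textbf{Step} & \textbf{Original proof \cite{NCG}} & \textbf{This paper}\\
\midrule
Reach the competitor & Pass to a max-min value; evaluate it by conjugacy for (P1) and by strong duality for (P2) & One substitution, \eqref{eq:upper}\\[3pt]
Remove the slacks & For (P1), locate the dual maximizer and take a biconjugate. For (P2), bound two families of violations and join them by a Lipschitz lemma & One tangent plane, \eqref{eq:lower}\\[3pt]
Control the updates & Apply a cited regret bound to each of two players & One recursion, Lemma \ref{lem:sgd}\\
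\bottomrule
\end{tabular}
\end{table}

\section{Generalized Rate Metric Objective}

We describe the optimizers of \cite{NCG} once, for \eqref{eq:P}, and state their guarantees for (P1).

\subsection{Lagrangian Formulation}

Let $\Lambda=\{\lambda=(a,b)\in\R_+^J\times\R_+^K:\|\lambda\|_1\le\kappa\}$ for a radius $\kappa>0$. With slack variables $\xi\in\Xi$, the Lagrangian is
\[
\cL(\theta,\xi;\lambda)=g(\theta)+\Psi_a(\xi)+\ip{b}{\bR(\theta)-\xi},
\qquad\text{where}\quad \Psi_a=\psi+\sum_{j=1}^J a_j\phi^j .
\]
Start from any $\lambda^1\in\Lambda$. In round $t=1,\dots,T$, with model $\theta^t$ and multiplier $\lambda^t=(a^t,b^t)$, both optimizers set
\begin{equation}
\xi^t\in\argmin_{\xi\in\Xi}\cL(\theta^t,\xi;\lambda^t),
\qquad
\lambda^{t+1}=\Pi_\Lambda\big(\lambda^t+\eta_\lambda\hat v^t\big),
\qquad
\eta_\lambda=\frac{\kappa}{B_\lambda\sqrt{2T}} .
\label{eq:dual}
\end{equation}
Here $\hat v^t$ is a stochastic gradient. If $\cF_t$ is the history up to and including the choice of $(\theta^t,\xi^t,\lambda^t)$, then
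\[
\E[\hat v^t\mid\cF_t]=v^t:=\nabla_\lambda\cL(\theta^t,\xi^t;\lambda^t)
=\big(\phi^1(\xi^t),\dots,\phi^J(\xi^t),\ \bR(\theta^t)-\xi^t\big).
\]
As in \cite{NCG}, we assume that the best response $\xi^t$ exists and that $\|\hat v^t\|\le B_\lambda$ for a constant $B_\lambda$. The output $\bar\mu$ is the uniform distribution over $\theta^1,\dots,\theta^T$.\footnote{In \cite{NCG}, the best response is written as a gradient of the conjugate of $\Psi_{a^t}$. This is another name for the same minimizer \cite[Theorem 23.5]{Rock}, and we do not need it. We read their ``$\ell_1$-projection'' as the Euclidean projection onto the $\ell_1$-bounded set $\Lambda$, which is the update covered by the regret bound they invoke. Their round $0$ only supplies our starting point.} Throughout, $\delta\in(0,1)$ and
\[
C_\delta=6+3\sqrt{\log(1/\delta)} .
\]

\subsection{Oracle-based Optimizer}

The idealized optimizer obtains $\theta^t$ from an oracle that minimizes $g(\theta)+\ip{b^t}{\bR(\theta)}$ over $\Theta$ up to an additive error $\rho$. Its guarantees are in terms of
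\[
\epsilon_\rho=\rho+C_\delta\,\kappa B_\lambda/\sqrt T .
\]

\begin{thm}\label{thm:1}
Run the oracle-based optimizer on \textup{(P1)} with $\kappa=L$. With probability at least $1-\delta$,
\[
\psi(\bR(\bar\mu))\le\inf_\mu\psi(\bR(\mu))+\epsilon_\rho .
\]
\end{thm}
The proof is in Appendix \ref{app:oracle}.

\subsection{Surrogate-based Optimizer}

For the practical optimizer, $\Theta$ is a closed convex subset of a Euclidean space with $\|\theta\|\le B_\Theta$ on $\Theta$, and $g$ is convex. We are given convex surrogates $\tilde R_k\ge R_k$, collected in a vector $\tbR$. Starting from any $\theta^1\in\Theta$, the model is updated by
\begin{equation}
\theta^{t+1}=\Pi_\Theta\big(\theta^t-\eta_\theta\hat u^t\big),
\label{eq:primal}
\end{equation}
where $\|\hat u^t\|\le B_\theta$, and $u^t:=\E[\hat u^t\mid\cF_t]$ is a subgradient of $\theta\mapsto g(\theta)+\ip{b^t}{\tbR(\theta)}$ at $\theta^t$. The surrogates may leave the domain of the metrics, so competitors are taken from $\tilde\Theta=\{\theta\in\Theta:\tbR(\theta)\in\Xi\}$. The iterates are not restricted to $\tilde\Theta$. Define
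\begin{equation}
\epsilon=C_\delta\,\frac{B_\Theta B_\theta+\kappa B_\lambda}{\sqrt T}.
\label{eq:eps}
\end{equation}

\begin{thm}\label{thm:2}
Run the surrogate-based optimizer on \textup{(P1)} with $\kappa=L$ and $\eta_\theta=\frac{B_\Theta}{B_\theta\sqrt T}$. With probability at least $1-\delta$,
\[
\psi(\bR(\bar\mu))\le\inf_{\theta\in\tilde\Theta}\psi(\tbR(\theta))+\epsilon,
\qquad\text{where}\quad \epsilon=\cO\bigg(\sqrt{\frac{\log(1/\delta)}{T}}\bigg).
\]
\end{thm}
The proof is in Appendix \ref{app:main}. As in \cite{NCG}, the $\cO$-notation hides $L$ and the constants $B_\Theta,B_\theta,B_\lambda,B_g$. It is meant for $\delta$ bounded away from $1$; the explicit bounds hold for every $\delta$.

\section{Generalized Rate Metric Constraints}

We turn to (P2), again beginning with the oracle. A stochastic model $\mu$ is \emph{feasible} if $\phi^j(\bR(\mu))\le0$ for all $j$. A model $\theta^*$ is \emph{surrogate-feasible} if $\theta^*\in\tilde\Theta$ and $\phi^j(\tbR(\theta^*))\le0$ for all $j$.

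\begin{thm}\label{thm:3}
Suppose some $\mu'$ has $\phi^j(\bR(\mu'))\le-\gamma<0$ for all $j$. Run the oracle-based optimizer on \textup{(P2)} with $\kappa=2(L+1)B_g/\gamma$. With probability at least $1-\delta$,
\[
g(\bar\mu)\le\inf_{\mu\ \mathrm{feasible}}g(\mu)+\epsilon_\rho
\qquad\text{and}\qquad
\phi^j(\bR(\bar\mu))\le\frac{\gamma\,\epsilon_\rho}{B_g},\ \ \forall j\in[J].
\]
\end{thm}
The proof is in Appendix \ref{app:oracle}. The main result for constraints needs no margin $\gamma$.

\begin{thm}\label{thm:4}
Let $\theta^*$ be any surrogate-feasible model, for instance one that minimizes $g$, and let $\omega\in(0,1/2)$. Run the surrogate-based optimizer on \textup{(P2)} with $\kappa=(L+1)T^\omega$ and $\eta_\theta=\frac{B_\Theta}{B_\theta\sqrt{2T}}$. With probability at least $1-\delta$, for all $j\in[J]$,
\[
g(\bar\mu)-g(\theta^*)\le\epsilon=\cO\bigg(\frac{\sqrt{\log(1/\delta)}}{T^{1/2-\omega}}\bigg)
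\qquad\text{and}\qquad
\phi^j(\bR(\bar\mu))\le\frac{B_g+\epsilon}{T^\omega}=\cO\bigg(\frac{\sqrt{\log(1/\delta)}}{T^{\omega}}\bigg).
\]
\end{thm}
The proof is in Appendix \ref{app:main}. It also explains the radius. For a differentiable $\phi^j$, the multiplier that we test is $T^\omega\big(e_j,\nabla\phi^j(\bR(\bar\mu))\big)$, whose $\ell_1$-norm is at most $(L+1)T^\omega$.

\begin{rem}[\textbf{Comparison of constants}]
The proofs in \cite{NCG} end with the explicit bounds of Theorems \ref{thm:2} and \ref{thm:4}, with $2\sqrt{1+16\log(2/\delta)}$ in place of $C_\delta$. Nothing is lost here, since $C_\delta^2\le45+45\log(1/\delta)<4+64\log(2/\delta)$. In particular, we introduce no dependence on $J$, $K$ or the dimension of $\Theta$.
\end{rem}

\begin{rem}[\textbf{Decreasing metrics}]
If the metrics are non-increasing in the $k$-th rate, replace $R_k$ by $1-R_k$ and reflect $\Xi$ accordingly. The reflected domain is convex and contains $[0,1]^K$, so the theorems apply, with a convex upper bound on $1-R_k$ as the surrogate.
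\end{rem}

\section{Conclusion}

We have shown that the convergence guarantees of \cite{NCG} for convex rate metrics can be proved without computing the value of a game. A tangent plane supplies a multiplier at which the slack variables cancel, and the mismatch between the players costs one use of $\bR\le\tbR$. The argument relies on convexity of the metrics, so it does not cover the sum-of-ratios heuristics of \cite{NCG}, for which that paper claims no guarantee.

\appendix

\section{Preliminaries}

The proofs use only the following textbook facts.

\paragraph{Convexity.} A convex function has a subgradient at every interior point of its domain \cite[Theorem 23.4]{Rock}. If $Z$ is closed and convex, then $\|\Pi_Z(x)-z\|\le\|x-z\|$ for all $x$ and all $z\in Z$.

\paragraph{Azuma--Hoeffding inequality.} Suppose $X_t$ is $\cF_{t+1}$-measurable, $\E[X_t\mid\cF_t]=0$, and $X_t$ lies in an interval of fixed length $c$ with $\cF_t$-measurable endpoints. Then $\sum_{t=1}^TX_t\le c\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$ \cite[Lemma A.7]{CBL}.

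\section{Proof of Theorems \ref{thm:2} and \ref{thm:4}}
\label{app:main}

We first check that a regular metric has a tangent plane whose slope can serve as a multiplier.

\begin{lem}\label{lem:tangent}
Let $h$ be $L$-regular and $r\in[0,1]^K$. There is a $b\in\R_+^K$ with $\|b\|_1\le L$ such that $h(\xi)\ge h(r)+\ip{b}{\xi-r}$ for all $\xi\in\Xi$.
\end{lem}
\begin{proof}
If $r\in(0,1)^K$, any subgradient $b$ at $r$ will do. Indeed, for small $s>0$ we have $sb_k\ge h(r)-h(r-se_k)\ge0$, and then $s\|b\|_1\le h(r+s\mathbf 1)-h(r)\le sL$. For a boundary point, approach it from the interior and take a convergent subsequence of the slopes, using the continuity of $h$ on $[0,1]^K$.
\end{proof}

\subsection{General Convergence Result}

The core of the proof is a deterministic statement about \eqref{eq:P}.

\begin{thm}\label{thm:general}
Suppose the iterates of the surrogate-based optimizer satisfy
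\begin{equation}
\frac1T\sum_{t=1}^T\Big(\ip{u^t}{\theta^t-\theta}+\ip{v^t}{\lambda-\lambda^t}\Big)\le\epsilon
\qquad\text{for all }\theta\in\Theta,\ \lambda\in\Lambda .
\label{eq:gap}
\end{equation}
Then for every surrogate-feasible $\theta^*$ and every $a\in\R_+^J$ with $L_0+(L+1)\|a\|_1\le\kappa$,
\begin{equation}
g(\bar\mu)+\psi(\bR(\bar\mu))+\sum_{j=1}^Ja_j\,\phi^j(\bR(\bar\mu))
\ \le\ g(\theta^*)+\psi(\tbR(\theta^*))+\epsilon .
\label{eq:master}
\end{equation}
\end{thm}

\begin{proof}
Put $r=\bR(\bar\mu)$ and $\xi^*=\tbR(\theta^*)$. The function $\Psi_a$ is $(L_0+L\|a\|_1)$-regular. Let $b$ be its slope at $r$ from Lemma \ref{lem:tangent}. Then $\lambda=(a,b)$ lies in $\Lambda$, and $\Psi_a(\xi^t)\ge\Psi_a(r)+\ip{b}{\xi^t-r}$ gives
\begin{equation}
\cL(\theta^t,\xi^t;\lambda)\ \ge\ g(\theta^t)+\Psi_a(r)+\ip{b}{\bR(\theta^t)-r}.
\label{eq:lower}
\end{equation}
At the algorithm's multiplier,
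\begin{align}
\cL(\theta^t,\xi^t;\lambda^t)
&\le\cL(\theta^t,\xi^*;\lambda^t)
&&\text{($\xi^t$ is a best response)}\nonumber\\
&\le g(\theta^t)+\psi(\xi^*)+\ip{b^t}{\tbR(\theta^t)-\tbR(\theta^*)}
&&\text{($\phi^j(\xi^*)\le0$, $\bR\le\tbR$, $\lambda^t\ge0$)}\nonumber\\
&\le g(\theta^*)+\psi(\xi^*)+\ip{u^t}{\theta^t-\theta^*}
&&\text{($u^t$ is a subgradient).}
\label{eq:upper}
\end{align}
Since $\cL(\theta^t,\xi^t;\lambda)=\cL(\theta^t,\xi^t;\lambda^t)+\ip{v^t}{\lambda-\lambda^t}$, these combine to
\[
g(\theta^t)+\Psi_a(r)+\ip{b}{\bR(\theta^t)-r}
\ \le\ g(\theta^*)+\psi(\xi^*)+\ip{u^t}{\theta^t-\theta^*}+\ip{v^t}{\lambda-\lambda^t}.
\]
Average over $t$. The inner product on the left vanishes because $r$ is the mean of the $\bR(\theta^t)$, and those on the right contribute at most $\epsilon$ by \eqref{eq:gap}.
\end{proof}

\subsection{Corollary for Gradient Steps on $\theta$ and $\lambda$}

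It remains to establish \eqref{eq:gap}. The multiplier chosen above depends on the whole run, so the bound must hold for all comparison points at once. We include the standard argument, which follows \cite{NJLS}.

\begin{lem}\label{lem:sgd}
Let $Z$ be closed and convex, with $\|z\|\le D$ on $Z$. Let $z^1\in Z$ be $\cF_1$-measurable and $z^{t+1}=\Pi_Z(z^t-\hat d^t)$, where $\hat d^t$ is $\cF_{t+1}$-measurable and $\|\hat d^t\|\le G$. Put $d^t=\E[\hat d^t\mid\cF_t]$. With probability at least $1-\delta$, simultaneously for all $z\in Z$,
\[
\frac1T\sum_{t=1}^T\ip{d^t}{z^t-z}\le\Big(\frac{D^2}{T}+G^2\Big)\Big(\frac52+\sqrt{2\log(1/\delta)}\Big).
\]
\end{lem}
\begin{proof}
Run the same recursion on the noise $w^t=d^t-\hat d^t$, setting $y^1=0$ and $y^{t+1}=\Pi_Z(y^t-w^t)$. Projection does not increase the distance to $z$, so expanding the squares gives
\begin{align*}
2\ip{\hat d^t}{z^t-z}&\le\|z^t-z\|^2-\|z^{t+1}-z\|^2+G^2,\\
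2\ip{w^t}{y^t-z}&\le\|y^t-z\|^2-\|y^{t+1}-z\|^2+4G^2 .
\end{align*}
Add the two and sum over $t$. As $\|z^1-z\|^2+\|y^1-z\|^2\le5D^2$, we get
\[
\sum_{t=1}^T\ip{d^t}{z^t-z}\le\frac52\,(D^2+TG^2)+\sum_{t=1}^T\ip{w^t}{z^t-y^t}.
\]
The last sum does not involve $z$. Given $\cF_t$, its $t$-th term has mean zero and lies within $2DG$ of $\ip{d^t}{z^t-y^t}$. By Azuma--Hoeffding with $c=4DG$, the sum is at most $2DG\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. Finally, $2DG\sqrt T\le D^2+TG^2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:2} and \ref{thm:4}]
The gradient steps in \eqref{eq:dual} and \eqref{eq:primal} together form the recursion of Lemma \ref{lem:sgd}, with
\[
Z=\frac{\Theta}{\sqrt{\eta_\theta}}\times\frac{\Lambda}{\sqrt{\eta_\lambda}},\qquad
z^t=\Big(\frac{\theta^t}{\sqrt{\eta_\theta}},\ \frac{\lambda^t}{\sqrt{\eta_\lambda}}\Big),\qquad
\hat d^t=\big(\sqrt{\eta_\theta}\,\hat u^t,\ -\sqrt{\eta_\lambda}\,\hat v^t\big).
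\]
The average in that lemma is then the left side of \eqref{eq:gap}. We may take $D^2=B_\Theta^2/\eta_\theta+\kappa^2/\eta_\lambda$ and $G^2=\eta_\theta B_\theta^2+\eta_\lambda B_\lambda^2$. For the step sizes of either theorem,
\[
\frac{D^2}{T}+G^2\le\frac3{\sqrt2}\cdot\frac{B_\Theta B_\theta+\kappa B_\lambda}{\sqrt T}.
\]
Since $\frac3{\sqrt2}\cdot\frac52<6$, inequality \eqref{eq:gap} holds with probability at least $1-\delta$ for the $\epsilon$ in \eqref{eq:eps}. On this event we have \eqref{eq:master}.

\textbf{Objective (P1).} Here $g=0$, $J=0$ and $L_0=\kappa$, so \eqref{eq:master} holds for every $\theta^*\in\tilde\Theta$. This is Theorem \ref{thm:2}.

\textbf{Constraints (P2).} Here $\psi=0$ and $L_0=0$, so every $a\ge0$ with $\|a\|_1\le T^\omega$ is allowed. Taking $a=0$ gives $g(\bar\mu)\le g(\theta^*)+\epsilon$. Taking $a=T^\omega e_j$ gives
$T^\omega\phi^j(\bR(\bar\mu))\le g(\theta^*)-g(\bar\mu)+\epsilon\le B_g+\epsilon$. This is Theorem \ref{thm:4}.
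\end{proof}

\section{Proof of Theorems \ref{thm:1} and \ref{thm:3}}
\label{app:oracle}

\begin{proof}
Let $\mu$ be any feasible stochastic model. Comparing $\xi^t$ with $\bR(\mu)$ and then using the oracle guarantee, we replace \eqref{eq:upper} by
\[
\cL(\theta^t,\xi^t;\lambda^t)\le g(\theta^t)+\psi(\bR(\mu))+\ip{b^t}{\bR(\theta^t)-\bR(\mu)}
\le g(\mu)+\psi(\bR(\mu))+\rho .
\]
The bound \eqref{eq:lower} is unchanged. Lemma \ref{lem:sgd}, applied to $\lambda^t/\sqrt{\eta_\lambda}$ alone, shows that with probability at least $1-\delta$ we have $\frac1T\sum_t\ip{v^t}{\lambda-\lambda^t}\le C_\delta\kappa B_\lambda/\sqrt T$ for all $\lambda\in\Lambda$. On this event, averaging as before gives
\begin{equation}
g(\bar\mu)+\Psi_a(\bR(\bar\mu))\le g(\mu)+\psi(\bR(\mu))+\epsilon_\rho
\label{eq:oracle}
\end{equation}
for all feasible $\mu$ and all $a\in\R_+^J$ with $L_0+(L+1)\|a\|_1\le\kappa$.

\textbf{Optimality.} For (P1), this is Theorem \ref{thm:1}. For (P2), $a=0$ gives the first claim of Theorem \ref{thm:3}.

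\textbf{Feasibility.} Let $j$ be a most violated constraint and $V=\phi^j(\bR(\bar\mu))$. We may assume $V>0$. By convexity of the constraints, the mixture $\mu=(\gamma\bar\mu+V\mu')/(\gamma+V)$ is feasible, and it has $g(\mu)-g(\bar\mu)\le B_gV/\gamma$. With this $\mu$ and $a=(2B_g/\gamma)e_j$, inequality \eqref{eq:oracle} gives $2B_gV/\gamma\le B_gV/\gamma+\epsilon_\rho$. Hence $V\le\gamma\epsilon_\rho/B_g$.
\end{proof}

\end{document}
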